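# *Guided Steps*: The Limits of Schedule Optimization for Stochastic DDIM under Classifier-Free Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling schedules are routinely tuned for models that run with classifier-free guidance. The theory behind this tuning assumes that sampling retraces the forward noising process, and guidance breaks that assumption. We ask how many steps Stochastic DDIM (DDPM) needs to match the output of the guided SDE within total variation $\varepsilon$. We assume exact denoisers, bounded data, a fixed guidance scale and a positive final noise level.

For a prompt of probability at least $e^{-\iota}$ in dimension $d$, we prove that $\widetilde O((d+\iota)\sqrt{1+\iota}/\varepsilon)$ steps suffice. The exponent $3/2$ of $\iota$ is optimal. For every guidance scale above one, we construct data in dimension $O(\log^2\iota)$ on which **every** schedule, even one tailored to the data, needs $\widetilde\Omega(\iota^{3/2}/\varepsilon)$ steps when $\iota^{-8}\le\varepsilon\le c$. For $\iota=d$ and such $\varepsilon$, the worst-case cost of an optimal schedule is therefore $\widetilde\Theta(d^{3/2}/\varepsilon)$, against $\widetilde O(d/\varepsilon)$ without guidance. We also give a two-point example in which exact minimizers of the prompt-specific *Align Your Steps* objective fail even with exponentially many steps.

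## 1. Introduction

A diffusion sampler integrates a differential equation over a list of noise levels, called the sampling schedule. Sabour, Fidler and Kreis (2024) proposed choosing this list by minimizing a Girsanov upper bound on the discretization error, the KLUB. Their method, *Align Your Steps* (AYS), improves text-to-image and image-to-video generation.

These applications use classifier-free guidance (Ho & Salimans, 2022). AYS makes the KLUB computable by replacing the trajectories of the generative SDE with noised data. Without guidance this replacement is exact for an ideal denoiser, and the same identity underlies the known nearly $d$-linear convergence bounds. A guided SDE, however, can spend its time in regions that noised data almost never visit. This raises two questions. How many steps does guided sampling need, and how many can an optimal schedule save?

We answer them in the worst case for Stochastic DDIM, the solver for which the AYS objective is derived, when the prompt is highly informative. The relevant parameter is the *surprisal* $\iota$ of the prompt, the logarithm of its inverse probability. It is small for a class label. It can be comparable to the dimension when the condition fixes part of the sample, as the first frame of a video does.

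**Contributions.** Throughout, denoisers are exact, data are bounded and the guidance scale is fixed.

*(i)* We show that under guidance the AYS objective can put all its steps at the wrong noise levels (Theorem 3.1).

*(ii)* We prove that a schedule uniform in log-SNR needs $\widetilde O((d+\iota)\sqrt{1+\iota}/\varepsilon)$ steps, with no smoothness assumption (Theorem 3.2).

*(iii)* We prove a lower bound for all schedules on a single instance (Theorem 3.3). It matches the upper bound up to logarithms when $C\log^2\iota\le d\le\iota$ and $\iota^{-8}\le\varepsilon<1/C$.

## 2. Background

**Denoisers.** We use the signal-to-noise ratio $t=\sigma^{-2}$ as time and $y=x/\sigma^2$ as state. Sampling runs from $t=0$ to $T=\sigma_{\min}^{-2}$. For a compactly supported law $\rho$ on $\mathbb R^d$, put

$$A_\rho(y,t)=\log\int e^{y\cdot x-t|x|^2/2}\rho(dx),\qquad m_\rho=\nabla A_\rho,\qquad \Sigma_\rho=\nabla^2A_\rho .$$

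Then $m_\rho$ is the ideal denoiser and $\Sigma_\rho$ is the posterior covariance. Since $\partial_tA_\rho+\frac12\Delta A_\rho+\frac12|m_\rho|^2=0$, every process $dY=\beta_t\,dt+dB$ satisfies

$$dA_\rho=m_\rho\cdot dY-\tfrac12|m_\rho|^2dt,\qquad dm_\rho=\Sigma_\rho\,(dY-m_\rho\,dt).\tag{1}$$

**Guidance.** An *instance* consists of a data law $\mu$, supported in the ball of radius $R$, and a conditional law $\nu\le e^{\iota}\mu$. This inequality holds for any prompt of probability at least $e^{-\iota}$. At guidance scale $1+w$, the generative SDE is

$$dY_t=b(Y_t,t)\,dt+dB_t,\qquad Y_0=0,\qquad b=(1+w)m_\nu-w\,m_\mu .\tag{2}$$

For $w=0$, its law is that of the forward process $Y^0_t=tX+W_t$, where $X\sim\nu$ and $W$ is an independent Brownian motion (see Montanari, 2023).

**Sampling.** A schedule is a deterministic list $0=t_0\le\dots\le t_n=T$, with steps $\delta_i=t_{i+1}-t_i$. Stochastic DDIM freezes the denoiser on each step:

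$$d\hat Y_t=b(\hat Y_{t_i},t_i)\,dt+dB_t\quad(t_i\le t<t_{i+1}),\qquad \hat Y_0=0.$$

Its error $\mathrm{Err}$ is the total variation distance between the laws of $\hat Y_T$ and $Y_T$. Up to a constant factor, the AYS objective for the given prompt is

$$\mathcal J=\sum_i\int_{t_i}^{t_{i+1}}\mathbb E\,|b(Y^0_t,t)-b(Y^0_{t_i},t_i)|^2\,dt .$$

The constants $c,C>0$ depend only on $w$ and may change from line to line.

## 3. Optimizing Guided Sampling Schedules

Sec. 3.1 examines the existing objective on an example. Sec. 3.2 bounds the error along guided trajectories. Sec. 3.3 shows that no schedule can improve the resulting exponent.

### 3.1 The Need for a Guided Analysis

**Theorem 3.1** (Proof in App. A.1). *Fix $w>0$. On $\mathbb R$, let $\nu$ be the point mass at $0$, and let $\mu$ put mass $e^{-\iota}$ at $0$ and the rest at $1$. Let $T=4\iota$. There is $c>0$ such that $\mathrm{Err}\to1$ as $\iota\to\infty$, uniformly over $n\le e^{c\iota}$ and over all $n$-step minimizers of $\mathcal J$.*

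In this example, noised data reveal the prompt near time $2\iota$. The guided process reveals it near time $2\iota/(1+2w)$, where the objective registers almost nothing.

### 3.2 Analyzing the Guided Discretization Errors

**Theorem 3.2** (Proof in Apps. A.2–A.3). *Fix $w\ge0$. Let $0<\varepsilon\le\frac12$ and $L=\log\big((2+R/\sigma_{\min})/\varepsilon\big)$. Take $t_1=c\varepsilon^2\min\{T,R^{-2}\}$ and let $t_1,\dots,t_n$ be geometric. Then $\mathrm{Err}\le\varepsilon$ for every instance, provided that*

$$n\ \ge\ C\,\frac{L\,(dL+\iota)\sqrt{L+\iota}}{\varepsilon}.$$

For polylogarithmic surprisal, guidance thus preserves the unguided bound $\widetilde O(d/\varepsilon)$.

The proof first shows that the guided path law is at most $e^{w\iota}$ times the unguided one. This controls the denoiser along guided trajectories. The KLUB would now charge each drift error as it occurs, which gives a step count of order $\varepsilon^{-2}$. We instead sum the errors over a block of steps, where they largely cancel, and correct the sum during the next block.

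### 3.3 The Limits of Schedule Optimization

**Theorem 3.3** (Proof in Apps. A.4–A.6). *Fix $w>0$. There is $C$ with the following property. For all $\iota\ge C$, $d\ge C\log^2\iota$ and $\sigma_{\min}>0$, there is an instance with prompt probability $e^{-\iota}$ and $R\le\sigma_{\min}\sqrt\iota$ on which every schedule with $n\le\iota^{10}$ steps satisfies*

$$\mathrm{Err}\ \ge\ \min\Big\{\frac1C,\ \frac{\iota^{3/2}}{n\log^C\iota}\Big\}.$$

Combining the two bounds gives the optimal step count.

**Corollary 3.4.** *Fix $w>0$. Let $\iota\ge C$, $C\log^2\iota\le d\le\iota$ and $\iota^{-8}\le\varepsilon<1/C$. Over instances with $R/\sigma_{\min}\le\iota$, the worst-case number of steps that the best instance-specific schedule needs to reach $\mathrm{Err}\le\varepsilon$ is $\iota^{3/2}/\varepsilon$, up to factors polylogarithmic in $\iota$.*

The hard instance has two independent parts. We describe them ignoring logarithms, in units where $T\approx\iota$.

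The first part is a *gear train*. Guidance makes $O(\log\iota)$ planar coordinates rotate, each twice as fast as the previous one, so that the fastest makes about $T$ turns. A step along a tangent pushes each gear outward, which slows the train. Short steps therefore cause a total lag of order $\sum_i\delta_i^2\ge T^2/n$. Noise moves the phase by only $\sqrt T$, and the ratio is $T^{3/2}/n$.

A schedule might try to cancel this lag with a few long steps. The second part is a *detector* that permanently records any long step with constant probability.

## 4. Related Work

**Unguided convergence.** Chen et al. (2023) gave the Girsanov analysis on which AYS builds, and Benton et al. (2024) obtained nearly linear dependence on $d$. Li & Yan (2025) proved the bound $\widetilde O(d/\varepsilon)$ for DDPM, and Liang, Huang & Chen (2025) proved an intrinsic-dimension version. With other algorithms, the optimal query complexity is $\widetilde\Theta(\sqrt d)$ (Xun & Price, 2026; Chen et al., 2026). These results concern reversals of the forward process and do not cover (2).

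**Schedule design.** Aghapour, Bayraktar & Zhang (2026) and Wainwright (2026) design schedules from the denoising error along the forward process. Theorem 3.3 applies to a schedule however it was chosen.

**Guidance.** Guided samplers do not in general produce the tilted law suggested by their score (Bradley & Nakkiran, 2024; Chidambaram et al., 2024), which is why our target is the output of (2). The closest earlier work is Li & Jiao (2025). They track the classifier probability along the guided SDE and give a discretization bound under additional assumptions. Zhang (2026) studies step-size barriers for deterministic guided DDIM. We know of no earlier matching bounds in $\iota$ for guided Stochastic DDIM.

**Techniques.** The likelihood ratio in Lemma A.1 is a form of the Feynman–Kac weight of Skreta et al. (2025). Delayed correction of local errors follows the shifted-composition idea of Altschuler & Chewi (2024). Frequency doubling is inspired by Nesterov's Chebyshev–Rosenbrock functions (Gürbüzbalaban & Overton, 2012). The phase function in App. A.5 is a stochastic version of the asymptotic phase of an oscillator (Guckenheimer, 1975).

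## 5. Conclusions and Future Work

For highly informative prompts, guidance makes Stochastic DDIM polynomially more expensive in the worst case, and schedule optimization cannot remove this cost. Our lower bound concerns one solver, a worst-case prompt, and data scaled to the final noise level. The sharp rate for $1\ll\iota\ll d$ remains open, as do the analogous questions for typical prompts, multistep solvers and learned denoisers.

## A. Theoretical Details

### A.1 The Two-Point Example

Here $b=-w/(1+e^{-\iota'-y+t/2})$ with $\iota'=\log(e^\iota-1)$. Put $t_g=2\iota/(1+2w)$ and $t_*=(t_g+2\iota)/2$. Write $b_t=b(W_t,t)$. The Lipschitz continuity and boundedness of $b$, together with Gaussian tails, give the $L^2$ bounds

$$\|b_t-b_s\|\le C\sqrt{|t-s|},\qquad \|b_T-b_0\|\ge w/2,\qquad \|b_t-b_0\|\le e^{-c_1\iota}\quad(t\le t_*).$$

Suppose a minimizer has $t_1\le t_*$. Deleting $t_1$ raises $\mathcal J$ by at most $2wTe^{-c_1\iota}$. By the triangle inequality, some remaining step $[l,r]$ has $\|b_r-b_l\|\ge\gamma:=w/(2n)$. Insert the point $r-s$, where $C\sqrt s=\gamma/4$. It lies in $(l,r)$ by the first bound. On $[r-s,r]$ the integrand falls from at least $9\gamma^2/16$ to at most $\gamma^2/16$, which saves $cn^{-4}$. This contradicts minimality when $n\le e^{c_1\iota/5}$.

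Hence $t_1>t_*$. Since $b\le0$, we get $\hat Y_T\le-w(1-e^{-\iota})t_*+B_T$.

For the exact process, $Z_t=B_t-Y_t$ increases at rate at most $w$, so $t\ge Z_t/w$. Therefore

$$-\iota'-Y_t+t/2\ \ge\ \big(1+\tfrac1{2w}\big)(Z_t-wt_g)-|B_t|.$$

With probability tending to one, $\sup_{t\le T}|B_t|\le\iota^{2/3}$. On that event, above the level $wt_g+2\iota^{2/3}$, the process $Z$ grows at rate at most $we^{-\iota^{2/3}}$. So $Y_T\ge-wt_g-o(\iota)$. Since $t_*-t_g\ge c\iota$, the two outputs separate. ∎

### A.2 Estimates along Guided Trajectories

Use the parameters of Theorem 3.2, so that $\log(T/t_1)\le CL$. Let $H=C(dL+\iota)$ with $C$ large. Put $g=m_\nu-m_\mu$ and $S=\|\Sigma_\nu\|_F^2+\|\Sigma_\mu\|_F^2$, and define

$$\mathcal E_\rho(y,t)=-\log\int e^{-|y-tx|^2/(2t)}\rho(dx).$$

This equals the posterior mean of $|y-tx|^2/(2t)$ plus the relative entropy of the posterior with respect to $\rho$. Hence

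$$t\,|m_\rho-y/t|^2+t\operatorname{tr}\Sigma_\rho\le2\mathcal E_\rho.\tag{3}$$

Since $\nabla\mathcal E_\rho=y/t-m_\rho$, the function $\sqrt{\mathcal E_\rho}$ is $(2t)^{-1/2}$-Lipschitz in $y$. Also $\mathcal E_\mu\le\mathcal E_\nu+\iota$.

Let $\tau$ be the first $t\ge t_1$ at which either $\mathcal E_\nu(Y_t,t)\ge H$, or $|Y_t/t-Y_s/s|^2\ge H/s$ for some $s\in[t_1,t]$.

**Lemma A.1.** *We have $\mathbb P(\tau\le T)\le\varepsilon/2$ and $\ \mathbb E\int_{t_1}^{\tau\wedge T}tS\,dt\le CH(L+\iota)$.*

*Proof.* The function $u=A_\nu-A_\mu$ is at most $\iota$ and vanishes at $(0,0)$. By (1),

$$du=g\cdot(dY-m_\nu dt)+\tfrac12|g|^2dt.$$

Taking expectations under (2) gives $\mathbb E\int_0^T|g|^2dt\le2\iota$. By Girsanov's theorem, the log-density of the law of $Y$ with respect to that of $Y^0$ is

$$w\,u(Y_T,T)-\tfrac{w(w+1)}2\int_0^T|g|^2dt\ \le\ w\iota .$$

For the first claim, it therefore suffices to bound the probability for $Y^0$ by $2p$, where $p=\varepsilon e^{-w\iota}/4$.

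Let $V$ be the $\nu$-mass of the closed ball of radius $T^{-1/2}$ around $X$. Then $\mathcal E_\nu(Y_t^0,t)\le|W_t|^2/t+1-\log V$. The support is covered by $N\le(1+4R\sqrt T)^d$ sets of diameter $T^{-1/2}$, so $\mathbb P(V<p/N)\le p$. Gaussian maximal inequalities on dyadic intervals give

$$\sup_{t_1\le t\le T}|W_t|^2/t\le C\big(d+\log(L/p)\big)$$

with probability at least $1-p$. These two bounds rule out both stopping conditions.

For the second claim, fix $\rho\in\{\nu,\mu\}$ and put $\xi=m_\rho-Y/t$ and $G=\Sigma_\rho-I/t$. By (1),

$$d\xi=G\,(dB+c_\rho g\,dt)-\xi\,dt/t,\qquad c_\nu=w,\quad c_\mu=1+w.$$

Before $\tau$, (3) gives $t|\xi|^2\le4H$. The drift of $t|\xi|^2$ is thus

$$t\|G\|_F^2-|\xi|^2+2c_\rho t\,\xi^\top Gg\ \ge\ \tfrac t2\|G\|_F^2-4H/t-CH|g|^2 .$$

Integrate, take expectations, and use $t\|\Sigma_\rho\|_F^2\le2t\|G\|_F^2+2d/t$. ∎

### A.3 Deriving the Upper Bound

Write $t_{i+1}=(1+h)t_i$. The hypothesis on $n$ gives $hH\le c\varepsilon/\sqrt{L+\iota}$. Let $J=\lfloor1/(hH)\rfloor$.

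Group the steps in $[t_1,T]$ into blocks. Counting backward from $T$, the block sizes are $\min\{2^j,J\}$ for $j=0,1,\dots$, except that the earliest block may be shorter. Number the blocks $I_1,I_2,\dots$ forward in time. Times $t$ in two adjacent blocks are comparable, and $|I_l|\le2|I_{l+1}|\le Ct/H$.

**Errors within a block.** Let $b_t=b(Y_{t\wedge\tau},t\wedge\tau)$, and let $r_t=b_t-b_{t_i}$ on step $i$. Before $\tau$, (1) gives

$$db_t=\big((1+w)\Sigma_\nu-w\Sigma_\mu\big)dB+w(1+w)(\Sigma_\nu-\Sigma_\mu)g\,dt .$$

By (3) and the definition of $\tau$, we also have $|g|^2\le CH/t$, $|r_t|^2\le CH/t$ and $S\le CH^2/t^2$ there.

On step $i$, $\int r_t\,dt=\int(t_{i+1}-s)\,db_s$. Apply the Itô isometry to the martingale part and Cauchy–Schwarz to the drift. The integral of $r$ from the start of $I_l$ to any grid point of $I_l$ then has second moment at most

$$V_l:=Ch^2t^2\ \mathbb E\int_{I_l}S\,\mathbf 1_{s<\tau}\,ds .$$

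**Delayed correction.** Put $e_l=\int_{I_l}r\,dt$ and $e_0=0$. Set $z=0$ on $[0,t_1]$, and

$$\dot z_t=-r_t+e_{l-1}/|I_l|\quad\text{on }I_l,$$

omitting the term $-r_t$ in the last block. Then $z_T=0$ and $|z_t|\le C\sqrt{t/H}$.

Let $\tilde Y=Y+z$ until time $\tau$. Afterwards, let $\tilde Y$ follow the sampler's drift $b(\tilde Y_{t_i},t_i)$. Then $\tilde Y_T=Y_T$ with probability at least $1-\varepsilon/2$.

Let $v_t$ be the drift of $\tilde Y$ minus the sampler's drift. On $[0,t_1]$ we have $|v_t|\le CR$. On $I_l$, before $\tau$,

$$v_t=b(Y_{t_i},t_i)-b(Y_{t_i}+z_{t_i},t_i)+e_{l-1}/|I_l|,$$

with an extra term $r_t$ in the last block. The Lipschitz bound on $\sqrt{\mathcal E_\rho}$ and (3) give $\|\nabla b\|\le CH/t$ on the segment from $Y_{t_i}$ to $Y_{t_i}+z_{t_i}$.

The errors made in $I_l$ therefore contribute at most $CV_l/|I_{l+1}|$ to $\mathbb E\int|v|^2dt$. There are three cases.

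- If $I_{l+1}$ has $J$ steps, the contribution is at most $Ch^2H\,\mathbb E\int_{I_l}sS\,\mathbf 1_{s<\tau}ds$.
- At most $1+\log_2J$ blocks have a successor with fewer steps. Each contributes at most $Ch^2H^2$.
- The extra term in the last block contributes at most $Ch^2H^2$.

By Lemma A.1 and the choices of $t_1$ and $h$,

$$\mathbb E\int_0^T|v|^2dt\le CR^2t_1+C(hH)^2\Big(L+\iota+\log\frac1{hH}\Big)\le\varepsilon^2 .$$

Girsanov's theorem bounds the relative entropy of $\tilde Y_T$ with respect to $\hat Y_T$ by $\varepsilon^2/2$. Pinsker's inequality completes the proof of Theorem 3.2. ∎

### A.4 Setting Up the Lower Bound

Rescaling the data lets us choose $T$ freely. Let $C_*$ be a large constant. Take the largest integer $k$ such that

$$\ell=k^{C_*},\qquad T=2^k\ell\qquad\text{satisfy}\qquad \ell T\le\iota .$$

For large $\iota$ we have $T\ge\iota/(3\ell)$. Put $\Delta=k^{24}$ and $\eta=\ell^{-1/4}$.

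The notation $O^*(\cdot)$ hides a factor $Ck^C$ that is **independent of $C_*$**. Choosing $C_*$ large therefore makes $O^*(\eta)$ as small as needed. A quantity is *negligible* if it is at most $e^{-ck^2}$. It stays negligible when multiplied by fixed powers of $\iota$ or of $n\le\iota^{10}$.

Outside an event of negligible probability, a Brownian motion in dimension at most $2k^2$ satisfies

$$|B_t-B_s|\le k^2\big(1+\sqrt{|t-s|}\big)\ \ (s,t\le2T),\qquad \sup_{t_i\le t\le t_{i+1}}|B_t-B_{t_i}|\le k^2\sqrt{\delta_i}\ \ (i<n).\tag{4}$$

For any two laws $\nu,\mu'$, define the error of a schedule as before, but with the drift $b'=(1+w)m_\nu-wm_{\mu'}$. The next two lemmas provide such pairs, with supports of radius $O^*(1)$. Both concern schedules with $n\le\iota^{10}$.

**Lemma A.2** (Gear train). *There is a pair on $\mathbb R^{2k+3}$ for which $\max_i\delta_i\le\Delta$ implies $\mathrm{Err}\ge\frac16\min\{1,T^{3/2}/(n\ell^2)\}$.*

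**Lemma A.3** (Detector). *There is a pair on $\mathbb R^{k^2+1}$ for which $\max_i\delta_i>\Delta$ implies $\mathrm{Err}\ge c$.*

*Proof of Theorem 3.3.* Take the product of the two pairs and pad it with zero coordinates. The drift $b'$ splits over the factors, so its error is at least that of either factor. The radius $R=O^*(1)$ satisfies $R\sqrt T\le\sqrt\iota$.

Set $\mu=e^{-\iota}\nu+(1-e^{-\iota})\mu'$. Then $b-b'=-w\pi\,(m_\nu-m_{\mu'})$, where the posterior probability $\pi$ of the prompt satisfies

$$\pi\le2\exp\big(-\iota+2R|y|+R^2T/2\big).$$

On (4), all the processes stay in $\{|y|\le CRT\}$, where $\pi\le e^{-\iota/2}$. Apply Girsanov's theorem, stopped on leaving this ball. Replacing $b'$ by $b$ changes both output laws by a negligible amount in total variation. ∎

### A.5 The Gear Train

**Step 1: construction.** Work in $\mathbb C^{k+1}\times\mathbb R$ with the real inner product. Put $a=k^4$ and $\ell_j=2^{k-j}\ell$ for $0\le j\le k$. Let $z^*=(\ell_0,\dots,\ell_k,0)$. The rotation $U_\psi=e^{\psi\Omega}$ multiplies coordinate $j$ by $e^{\mathrm i\psi/\ell_j}$ and fixes the last coordinate.

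For $\vartheta\in\mathbb R^{k+1}$, put $F_j(\vartheta)=2\vartheta_{j-1}-\vartheta_j$ for $1\le j\le k$, and $F_0=F_{k+1}=0$. Define $(P\vartheta)_j=F_{j+1}-F_j$. Then $\|P\|\le6$ and $\mathbf 1^\top P=0$.

Data points are indexed by parameters $\omega_j=u_j+\mathrm i\vartheta_j$ in the region

$$|u_j|\le\tfrac1{10},\qquad|F_j(\vartheta)|\le\tfrac1{10},\qquad-1\le\vartheta_0\le2 .$$

Use $(\theta,\alpha)=(1+w,0)$ for $\nu$ and $(\theta,\alpha)=(w,1)$ for $\mu'$. Define

$$\xi(\omega)=\Big(\big((a-\mathrm i\alpha)e^{\omega_j}\big)_j,\ \ \sqrt{a^4+(a^2+\alpha)\textstyle\sum_j(1-e^{2u_j})}\Big),$$

$$\Phi(\omega,z)=z\cdot\xi(\omega)-\sum_j\ell_j\Big(\frac a2e^{2u_j}+\alpha\vartheta_j+\frac{1-\alpha}2\big(u_j^2+F_j(\vartheta)^2\big)\Big).$$

Each law is that of $\xi(\omega)/\theta$, where $\omega$ has density proportional to $e^{\Phi(\omega,z^*)/\theta}$.

Because $|\xi|$ is constant, the posterior at $(y,t)$ is proportional to $e^{\Phi(\omega,z)/\theta}$ with $z=z^*+y$, for every $t$. We use $z$ as the state. The drift $b'(z)$ is the difference of the two posterior means of $\xi$.

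**Step 2: the drift near the orbit.** Let $M$ multiply coordinate $j$ by $\ell_j$ and the last coordinate by $a\ell$. For a point $q$, write

$$x=M^{-1}(q-z^*)=\big((r_j+\mathrm is_j)_j,\ h\big).$$

Assume $|x|\le2\eta$ and $0\le\psi\le1.1T$. At $z=U_\psi q$, substitute $\omega_j\mapsto\omega_j+\mathrm i\psi/\ell_j$. This rotates $\xi$ by $U_\psi$ and turns the exponent into $\Phi(\omega,q)$ plus a constant. The only change to the region is that $\vartheta_0$ now ranges over an interval containing $[-0.9,0.9]$ and contained in $[-2.1,2]$. Up to a constant, and apart from the terms proportional to $x$ or to $1-\alpha$, the exponent is

$$\sum_j\ell_j\Big(-\frac a2|e^{\omega_j}-1|^2-\alpha\,(\vartheta_j-e^{u_j}\sin\vartheta_j)\Big).$$

*Localization.* Let $\mathcal B=\{\max_j|\omega_j|\le1/100\}$. If $\omega\notin\frac12\mathcal B$, let $j$ be the first index with $|\omega_j|>1/200$. Then $|\vartheta_j|\le2.1$, so $|e^{\omega_j}-1|\ge c$. Also $\ell_i|\vartheta_i|\le3\ell_j$ for all $i\ge j$. Setting $\omega_j,\dots,\omega_k$ to zero moves $\omega$ into $\frac12\mathcal B$ and raises $\Phi$ by at least

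$$\big(ca-Ck-O^*(\eta)\big)\ell_j\ge\ell.$$

The volume of the region and the Lipschitz constant of $\Phi$ on $\mathcal B$ are at most $e^{Ck}$. So the posterior mass outside $\frac12\mathcal B$ is at most $e^{-c\ell+Ck^2}$, which is negligible.

Fix a smooth cutoff that is supported in $\mathcal B$ and equals one on $\frac12\mathcal B$. Let $b^\circ(q)$ be the drift obtained by multiplying both posteriors by this cutoff and renormalizing. It does not depend on $\psi$, and

$$U_{-\psi}\,b'(U_\psi q)-b^\circ(q)\quad\text{is negligible}.\tag{5}$$

*Moments.* Let $\Lambda=\operatorname{diag}(\ell_j)$ act on $\omega$. On $\mathcal B$, direct differentiation gives

$$-\nabla^2\Phi\succeq\Lambda,\qquad\|\Lambda^{-1}\nabla^2\Phi+aI\|\le a/2.$$

Moreover $\Lambda^{-1}\nabla\Phi(0,q)=O^*(|x|)$. Hence the maximizer $\hat\omega$, which lies in $\frac12\mathcal B$, is $O^*(|x|)$. Its first two derivatives in $x$ are $O^*(1)$.

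The function $\Phi+\frac12|\Lambda^{1/2}(\omega-\hat\omega)|^2$ decreases along rays from $\hat\omega$ in $\mathcal B$. Comparison with a Gaussian shows that the first four moments of $|\Lambda^{1/2}(\omega-\hat\omega)|$ are $O^*(1)$. Derivatives of a posterior mean in $q$ are constant multiples of cumulants of $\xi$. So, with $b_*=(\mathrm i,\dots,\mathrm i,0)$,

$$b^\circ=b_*+O^*(|x|+\ell^{-1/2}),\qquad\nabla_qb^\circ=O^*(\ell^{-1}),\qquad\nabla_q^2b^\circ=O^*(\ell^{-3/2}).\tag{6}$$

*The derivative in $x$.* Move $x$ in a unit direction $\dot x$, and translate the integration variable at the velocity $\dot\omega$ of $\hat\omega$. Up to a negligible cutoff term, the derivative of $\mathbb E\xi$ is

$$\mathbb E[\nabla\xi\,\dot\omega]+\theta^{-1}\operatorname{Cov}(\xi,Q),\qquad Q=(M\dot x)\cdot\xi+\nabla\Phi\cdot\dot\omega .$$

The differentiated critical-point equation says that $\nabla Q(\hat\omega)=0$. Also $\pm\nabla^2Q\preceq O^*(1)\Lambda$. Thus $Q-Q(\hat\omega)$ is $O^*(1)$ in $L^2$, and the covariance is $O^*(\ell^{-1/2})$. Up to an error $O^*(\eta)$, we may therefore compute $\nabla_xb^\circ$ by differentiating $\xi(\hat\omega)$ at $x=0$.

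At $x=0$, the linearized critical-point equations are

$$(a+1-\alpha)u_j-\alpha\vartheta_j=ar_j-\alpha s_j-(a+\alpha/a)2^{j-k}h,$$

$$a\vartheta-\alpha u+(1-\alpha)P\vartheta=as+\alpha r .$$

Put $\tilde r_j=r_j-2^{j-k}h$. The solutions are

$$\nu:\ \ u=\tfrac a{a+1}\tilde r,\ \ \vartheta=(I+P/a)^{-1}s;\qquad\quad\mu':\ \ u=\tfrac{a^2+1}{a^2-1}\tilde r,\ \ \vartheta=s+\tfrac{r+u}a .$$

Let $\tilde P=P(I+P/a)^{-1}$ and $\kappa=\frac{(a^2+1)^2}{a(a^2-1)}-\frac{a^2}{a+1}=1+O(1/a)$. The real, imaginary and last components of the linearized drift are then$$-\kappa\tilde r-r/a-s,\qquad-\tilde Ps-r,\qquad\frac\kappa a\sum_j\tilde r_j .$$

**Step 3: stability in a rotating frame.** Define $f(q)=b^\circ(q)-(1+s_k)\Omega q$. We have $f(z^*)=O^*(\eta^2)$. Up to $O^*(\eta)$ in the $x$-derivative, the linear part of $f$ is the system $\dot e=Ge$ given by

$$\dot e^r=-\kappa\tilde r-\frac ra,\qquad\dot e^s=-\tilde Ps-2r-s_k\mathbf 1,\qquad\dot e^\perp=\frac\kappa a\sum_j\tilde r_j,\tag{7}$$

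where $e=(e^r,e^s,e^\perp)=M(r,s,h)$. We claim that

$$\int_0^\infty\|M^{-1}\exp(tG)\|\,dt=O^*(1).\tag{8}$$

The subsystem $(e^r,e^\perp)$ is autonomous and preserves nonnegativity. It satisfies

$$\frac d{dt}\Big(\sum_je^r_j+ae^\perp\Big)=-\frac1a\sum_jr_j .$$

For nonnegative initial data, this bounds $\int\sum_jr_j\,dt$ by $O^*(|e(0)|)$. The equation for $e^\perp$ then gives the same bound for $\int h\,dt$. General data are differences of nonnegative data.

Next consider $\dot e^s=-Ps-s_k\mathbf 1$. The differences $g_j=e^s_{j-1}-e^s_j=\ell_jF_j(s)$ obey $\dot g_j=F_{j-1}-2F_j+F_{j+1}$. This system also preserves nonnegativity, and

$$\frac d{dt}\sum_jj(k+1-j)g_j=-2\sum_jF_j .$$

Furthermore $\ell\dot s_k=F_k-s_k$ and $s_{j-1}=(F_j+s_j)/2$. Together these give $\int|s|\,dt\le Ck^3|e^s(0)|$. Since $\|\tilde P-P\|\le Ck^{-4}$, Duhamel's formula absorbs the change from $P$ to $\tilde P$, and it bounds the effect of the forcing $-2r$. This proves (8).

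Finally, define the vector $p$ by

$$p\cdot e=\frac1{k+1}\Big(\sum_je^s_j-2a\sum_je^r_j-2a^2e^\perp\Big).$$

Along (7), we have $\frac d{dt}\,p\cdot e=-s_k$.

**Step 4: a phase function.** Cut off the remainder $f-f(z^*)-G(q-z^*)$ smoothly between $|x|=\eta$ and $|x|=2\eta$. This gives a smooth field $\tilde f$ that equals $f$ on the *tube* $\{|x|\le\eta\}$ and satisfies $\nabla_x\tilde f=GM+O^*(\eta)$ everywhere.

Let $\mathcal P_t$ be the semigroup of $dq=\tilde f\,dt+dB$. By (8) and Duhamel's formula, this process has bounded first moments. For the same reason, its derivative flow satisfies $\int_0^\infty|M^{-1}e_t|\,dt=O^*(|e_0|)$ on every path. With $\lambda=e^{-\ell}$, put

$$\chi=\int_0^\infty e^{-\lambda t}\,\mathcal P_t(1+s_k)\,dt .$$

This function is smooth by elliptic regularity, and it solves

$$\tfrac12\operatorname{tr}\nabla^2\chi+\tilde f\cdot\nabla\chi+1+s_k=\lambda\chi .\tag{9}$$

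We claim that, everywhere,

$$\nabla\chi=p+O^*(\eta),\qquad\nabla^2\chi=O^*(\eta).\tag{10}$$

Along the derivative flow, $\frac d{dt}\,p\cdot e=-s_k+O^*(\eta)|M^{-1}e|$. Multiplying by $e^{-\lambda t}$ and integrating gives the first estimate.

For the second, let $\phi$ be a component of $\nabla\chi-p$. Differentiating (9) shows that $\zeta=\frac12\operatorname{tr}\nabla^2\phi+\tilde f\cdot\nabla\phi$ is $O^*(1/\ell)$. Also $\phi=\mathcal P_1\phi-\int_0^1\mathcal P_t\zeta\,dt$. For a $1$-Lipschitz drift such as $\tilde f$, the Bismut–Elworthy–Li formula (Elworthy & Li, 1994) gives $|\nabla\mathcal P_t\varphi|\le Ct^{-1/2}\sup|\varphi|$ for bounded $\varphi$ and $t\le1$. Hence $\nabla\phi=O^*(\eta)$.

On the tube, $\lambda\chi$ differs negligibly from the constant $v=\lambda\chi(z^*)$.

**Step 5: every short step causes a lag.** Let $dZ=\beta_t\,dt+dB$, with $Z_0=z^*$, be either the exact process or the sampler. Continue both by the exact dynamics from time $T$ to $T'=T+\ell^2$. Define

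$$q_t=U_{-\psi_t}Z_t,\qquad\dot\psi_t=1+s_k(q_t),\qquad\psi_0=0 .$$

While $q$ is in the tube, we have $0\le\psi\le1.1T$ and

$$dq=(f(q)+\varrho_t)\,dt+d\tilde B,\qquad\varrho_t=U_{-\psi_t}\beta_t-b^\circ(q_t),$$

where $\tilde B=\int U_{-\psi}\,dB$ is a Brownian motion. Work on the event (4) for $\tilde B$.

Under the exact dynamics, $\varrho$ is negligible by (5). On step $i$ of the sampler, up to a negligible term,

$$\varrho_t=U_{\psi_{t_i}-\psi_t}\,b^\circ(q_{t_i})-b^\circ(q_t).\tag{11}$$

This is $O^*(1/\ell)$, by (6) and $\delta_i\le\Delta=O^*(1)$.

The process does not leave the tube before $T'$. To see this, let $\bar B$ be the piecewise linear interpolation of $\tilde B$ with mesh $\ell$. Then $|\tilde B-\bar B|=O^*(\sqrt\ell)$, and the slope of $\bar B$ is $O^*(\eta^2)$. Until the first exit, $e=q-z^*-(\tilde B-\bar B)$ satisfies $\dot e=Ge+O^*(\eta^2)$ with $e(0)=0$. By (8), $|x|=O^*(\eta^2)<\eta$.

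Now write $t'=t-t_i$ and $D=\tilde B_t-\tilde B_{t_i}$. Then $q_t-q_{t_i}=D+O^*(\eta t')$ and $\psi_t-\psi_{t_i}=(1+O(\eta))t'$. Expanding (11) with (6) gives, up to a negligible term,

$$\varrho_t=-t'\,\Omega b_*-\nabla b^\circ(q_{t_i})D+O^*(\eta/\ell)\,(t'+|D|^2).$$

Here $-\Omega b_*=(1/\ell_0,\dots,1/\ell_k,0)$ is the outward push. By (10),

$$\nabla\chi(q_t)\cdot\varrho_t=-\frac{2at'}{k+1}\sum_j\frac1{\ell_j}-\nabla\chi(q_{t_i})\cdot\nabla b^\circ(q_{t_i})D+O^*(\eta/\ell)\,(t'+|D|^2).$$

By (4), the first and third terms together integrate over the step to at most $-2\delta_i^2/\ell$. The second term integrates to a stochastic integral, because $\int D\,dt=\int(t_{i+1}-t)\,d\tilde B_t$.

Put $\Psi=\psi_{T'}+\chi(q_{T'})-\chi(z^*)-vT'$. Apply Itô's formula with (9), and use $\sum_i\delta_i^2\ge T^2/n$. Outside an event of negligible probability,

$$\Psi=N+\text{negligible}\quad\text{(exact)},\qquad\quad\Psi\le N-\frac{T^2}{n\ell}\quad\text{(sampler)}.\tag{12}$$

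In each case $N$ is a stochastic integral over $[0,T']$ with integrand $O^*(1)$. To make this bound hold everywhere, we drop the second term on steps that start outside the tube. So $N$ is centered and sub-Gaussian at scale $O^*(\sqrt T)$.

**Step 6: reading the lag from the output.** Let $\psi'_T$ be the least number in $[0,1.1T]$ for which $U_{-\psi'_T}Z_T$ lies in the tube, or $0$ if there is none. On the event (4),

$$|e^{\mathrm i(\psi_T-\psi'_T)/\ell_j}-1|\le3\eta\quad\text{for all }j.$$

Induction from $j=0$ gives $|\psi_T-\psi'_T|\le4\eta\ell_j$ for every $j$.

Continue $\psi'$ on $[T,T']$ by the equation for $\psi$, namely $\dot\psi=1+\operatorname{Im}(e^{-\mathrm i\psi/\ell}Z_k)/\ell$. Between the two solutions, the right side has $\psi$-derivative at most $-1/(2\ell)$. So $\psi_{T'}-\psi'_{T'}$ is negligible. The statistic $\Psi'$ computed from $\psi'$ therefore differs negligibly from $\Psi$. It is obtained from $Z_T$ by the same Markov kernel for both processes.

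Clip $\Psi'$ to $[-\ell\sqrt T,\ell\sqrt T]$. By (12), its mean is negligible for the exact process. For the sampler, its mean is at most $-\min\{T^2/(n\ell),\ \ell\sqrt T/2\}$ plus a negligible term. The two means differ by at most $2\ell\sqrt T\,\mathrm{Err}$. This proves Lemma A.2. ∎

### A.6 The Detector

**Construction.** Let $K=k^2$ and write $y=(y',y_0)\in\mathbb R^K\times\mathbb R$. Put $V=(1+w)\sqrt K$, $R_1=2V/w$ and $R_2=\sqrt{R_1^2-K}$. Let $\epsilon$ be uniform on $\{\pm1\}^K$.

- The law $\nu$ mixes $(0,-\sqrt K)$ and $(\epsilon,0)$ with odds $1:e^{-K^3}$.
- The law $\mu'$ mixes $(0,-R_1)$ and $(\epsilon,R_2)$ with odds $1:e^{-K^2}$.

Each law lies on a sphere, so the drift does not depend on time. Let $\Gamma=\sum_j\log\cosh y'_j$, so that $\|y'\|_1-K\le\Gamma\le\|y'\|_1$. The posterior weights $\pi,\pi'$ of the second components satisfy

$$\operatorname{logit}\pi=\Gamma+\sqrt K\,y_0-K^3,\qquad\operatorname{logit}\pi'=\Gamma+(R_1+R_2)y_0-K^2 .$$

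The drift has components

$$b'_j=\big((1+w)\pi-w\pi'\big)\tanh y'_j,\qquad b'_0=V(1+\pi)-w\pi'(R_1+R_2).$$

Thus $|b'|\le C\sqrt K$ and $b'_0\ge V(1-4\pi')$. Call a state *rising* if $\pi'\le1/8$, in which case $b'_0\ge V/2$.

Our test uses the convex, positively homogeneous function

$$N(y)=\|y'\|_1+K^{-2}y_0 .$$

If $\pi'>K^{-4}$, then $\sqrt K\,y_0\ge-\Gamma/2$. Considering each sign of $y_0$, this implies

$$\operatorname{logit}\pi\ge\tfrac13(\|y\|_1-K)-K^3,\qquad N(y)\ge K^{-2}\|y\|_1 .\tag{13}$$

**The exact process stays trapped.** With $\pi$ set to zero, the drift is $-\nabla\mathcal F$ for the convex function

$$\mathcal F=Vy_0+w\log\big(e^{-R_1y_0}+e^{\Gamma+R_2y_0-K^2}\big)\ \ge\ c|y|-CK^2 .$$

Convexity gives $y\cdot\nabla\mathcal F\ge c|y|-CK^2$. Let $C_1$ be a large constant. On the ball of radius $2C_1K^2$, the weight $\pi$ is negligible. So $|Y|$ has drift at most $-c$ between the radii $C_1K^2$ and $2C_1K^2$, including the Itô term.

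Apply Dynkin's formula to $\exp(c'\sqrt{1+|y|^2})$ with small $c'$. The probability of leaving the ball before time $T$ is at most $O^*(T)e^{-cK^2}$. Hence $N(Y_T)<K^5$ with probability $1-o(1)$.

**Anti-concentration.** Choose $C_2$ so that $|\operatorname{logit}\pi|>C_2$ implies $(1+w)\pi\notin[w/16,\ w+\frac12]$. Call such states *decisive*. Let $\tau=16C_2^2/K$.

Condition on the past at time $t-\tau$. Let $\hat{\mathbb P}$ be the law of the sampler at time $t$, and $\mathbb Q$ the law of a Brownian motion with the same start. Girsanov's theorem, Cauchy–Schwarz and $|b'|^2\tau\le C$ give

$$c\,\mathbb Q(E)^2\le\hat{\mathbb P}(E)\le C\,\mathbb Q(E)^{1/2}\quad\text{for every event }E .$$

This has two consequences.

(a) The state $\hat Y_t$ is decisive with conditional probability at least $c$. Indeed, under $\mathbb Q$ and given $y'$, the logit of $\pi$ is Gaussian with standard deviation $4C_2$.

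(b) The event $\max_j|y'_j|\le\sqrt\tau/10$ has probability at most $Ce^{-K}$. Outside an event of negligible probability, therefore, $\gamma:=\sum_j\tanh|y'_j|\ge c/\sqrt K$ at all grid times $t_i\ge\tau$.

**Escape is permanent.** The subgradient $g=(\operatorname{sign}y',K^{-2})$ of $N$ satisfies

$$g\cdot b'=\big((1+w)\pi-w\pi'\big)\gamma+K^{-2}b'_0 .$$

Suppose $N\ge K^5$ and (b) holds. Then $g\cdot b'\ge K^{-2}$, by two cases.

- If $\pi'\le K^{-4}$, the expression is at least $-wK^{-3}+K^{-2}V/2$.
- Otherwise (13) makes $1-\pi$ negligible, and the expression is at least $\gamma/2-CK^{-3/2}$.

By convexity, such a step increases $N$ by at least $K^{-2}\delta_i+g\cdot(B_{t_{i+1}}-B_{t_i})$, whatever its length. So $\exp\big(-2N/(K^2(K+1))\big)$ is a supermartingale until $N<K^5$ or (b) fails.

Say that the sampler *escapes* if $N\ge2K^5$ at some grid time. By optional stopping, escape implies $N(\hat Y_T)\ge K^5$, outside an event of negligible probability.

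**A long step forces escape.** Work on the events (4) and (b). Let $i^*$ be the first index $i$ such that

$$t_i\ge\tau,\qquad\delta_i\ge K^{10},\qquad\|\hat Y_{t_i-\tau}\|_1\le3K^7 .$$

*Suppose $i^*$ exists.* The event $\{i^*=i\}$ is determined at time $t_i-\tau$. By (a), the state $y=\hat Y_{t_i}$ is decisive with conditional probability at least $c$. A decisive state has $N(b'(y))\ge K^{-2}$. If it is rising, this follows from $b'_0\ge V/2$. Otherwise $|(1+w)\pi-w\pi'|\ge c$, and it follows from (b). Since $N$ is $1$-Lipschitz for $\|\cdot\|_1$,

$$N(\hat Y_{t_{i+1}})\ge K^{-2}\delta_i-4K^7-K^2\sqrt{\delta_i}\ge2K^5 .$$

*Suppose $i^*$ does not exist and the sampler never escapes.* All states before time $\tau$ are rising. By (13), every non-rising grid state has $\|y\|_1\le2K^7$. A step from such a state must therefore be shorter than $K^{10}$, and it ends with $y_0\ge-K^{11}$. By (4), a run of steps from rising states lowers $y_0$ by at most $K^4$. So $y_0\ge-2K^{11}$ at all grid times.

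By assumption, some step is longer than $\Delta=K^{12}$. It must start at a rising state, so it ends with $y_0\ge K^{12}$. This is an escape, which is a contradiction.

The sampler therefore escapes with probability at least $c-o(1)$. The event $\{N\ge K^5\}$ at time $T$ gives $\mathrm{Err}\ge c-o(1)$, which proves Lemma A.3. ∎
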